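# Interpolation Raises the Outlier Rate to a Power: Sharp Exact Recovery for Projected Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected robust PCA (PRPCA) models an image as an interpolated low-rank matrix plus sparse outliers. It outperforms classical robust PCA in experiments, but its original guarantee rests on the same rank-sparsity condition. We determine how much the interpolation adds to exact recovery. With outliers occurring at rate $\rho$, PRPCA has the recovery threshold that one would expect at the much smaller rate $\rho^\kappa$, where $\kappa$ is the least number of pixels carrying more than half the mass of an explicit basis image. Single interpolation gives $\rho^3$ and double interpolation gives $\rho^8$. The necessary and sufficient conditions match up to constants on a natural class of matrices. At a fixed outlier rate and a large interpolation step $h$, the effective rate is exponentially small in $h^2$, and we identify the constant in the exponent. This yields an exact phase diagram, and a sharp step of order $\sqrt{\log n}$ beyond which no rank or incoherence assumption is needed. The proofs rest on an extremal inequality: the hat function majorizes every discrete linear or bilinear spline of the same mass.

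## 1 Introduction

Robust principal component analysis (RPCA) separates a low-rank matrix from sparse outliers by minimizing a nuclear norm plus an $\ell_1$ norm (Candès et al., 2011). For an $n\times n$ matrix with singular vectors $U,V$ and a constant fraction of random outliers, the standard guarantees need small leverage scores. They also need *joint incoherence*: the entries of $UV^\top$ must be below $n^{-1/2}$. The second requirement is severe, since it limits a positive semidefinite matrix to rank $\sqrt n$. Chen (2015) showed that, under the planted clique conjecture, no polynomial-time method can relax it by a polynomial factor.

Images are also smooth. Feng and Wang (2022) proposed projected robust PCA (PRPCA), in which the low-rank component is obtained from a smaller core matrix by linear interpolation. Hovhannisyan et al. (2019) had used the same operators to speed up computation. Feng and Wang report better accuracy than RPCA and prove error bounds extending those of Hsu et al. (2011). Their rank-sparsity condition, however, is the one that Hsu et al. impose on the same image. It also forces the rank times the fraction of outliers to be below one.

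The closest other work is that of Chiang et al. (2016). They study this type of convex program with general orthonormal feature matrices, and improve the admissible rank by a factor polynomial in the compression ratio. Xue et al. (2017) treat a nonconvex version, and Peng et al. (2022) encode smoothness through a total variation penalty. Single interpolation has compression ratio two, so a gain of the kind found by Chiang et al. is only a constant factor.

Yet interpolation spreads every entry of the core over several pixels, as an error-correcting code would. This leads to our question: *what outlier rate does the core matrix actually face?*

### 1.1 This paper

We observe
$$Z=PX_0P^\top+Y_0,$$
where $X_0\in\mathbb R^{n\times n}$ is the core, $P\in\mathbb R^{N\times n}$ interpolates with step $h=N/n$, and $Y_0$ contains outliers at rate $\rho$. We study the noiseless form of PRPCA,
$$\min_X\ \|X\|_*+\frac{\lambda}{h^2}\,\|Z-PXP^\top\|_1. \tag{1}$$
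We call (1) *exact* if $X_0$ is its unique minimizer, and say that it *fails* if $X_0$ is not a minimizer.

Let $U,V$ be the singular vectors of $X_0$. Under a leverage condition, we show that (1) is exact when
$$\|UV^\top\|_\infty\lesssim\lambda\lesssim(nq+\log n)^{-1/2},$$
and that it fails for $\lambda\gtrsim(nq)^{-1/2}$ when $nq$ is large. The effective rate $q$ is
$$q=\rho^{\kappa}\ \ (h\text{ fixed},\ \rho\text{ small}),\qquad q=e^{-(\nu I(\rho)+o(1))h^2}\ \ (\rho\text{ fixed},\ h\text{ large}),$$
with explicit $\kappa$, $\nu$ and $I(\rho)$. In contrast, RPCA applied to the same image is limited by $q=\rho$, however it is tuned.

The advantage of PRPCA is therefore unbounded even at compression ratio two, and it is exponential in $h^2$ as the ratio grows. To our knowledge, neither this effect nor the spline inequality that makes it sharp has appeared before.

### 1.2 Notations and Organizations

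The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise. We write $\|M\|$ for the operator norm, $\|M\|_*$ for the nuclear norm, and $\|M\|_{\infty,2}$ for the largest Euclidean norm of a row or column. The matrix $M_S$ equals $M$ on $S$ and zero elsewhere. The operations $|M|$, $M\circ M'$ and $M^{\circ2}$ are entrywise.

Put $\mathcal AH=PHP^\top$. Entries of the image are *pixels* $z$, and entries of the core are *nodes* $v$. The node $v$ is located at the pixel $hv$, and $e_v$ is its indicator matrix. Distances are taken in the maximum norm.

Section 2 describes the model. Section 3 states the results and outlines the proofs, Section 4 works out an example, and Section 5 concludes. All proofs are in Appendix A.

## 2 Projected robust PCA with interpolation matrices

### 2.1 The interpolation matrices

**Definition 1.** Let $h\ge2$, $n\ge4$ and $N=hn$. Define $P\in\mathbb R^{N\times n}$ by
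$$(Px)_{h(j-1)+s}=\Big(1-\frac sh\Big)x_{j-1}+\frac sh\,x_j,\qquad 1\le j\le n,\quad 1\le s\le h.$$
The *standard* matrix uses $x_0=x_1$, and the *periodic* matrix uses $x_0=x_n$.

The standard matrices with $h=2$ and $h=4$ are the single and double interpolation matrices $J_N$ and $J_NJ_{N/2}$ of Feng and Wang (2022). We include the periodic version to isolate the effect of the boundary. In that case, intervals and distances are cyclic.

The nonzero entries of an interior column of $P$ form the hat $\phi$. Those of the last standard column form the half hat $\psi$:
$$\phi=\tfrac1h(1,2,\dots,h,\dots,2,1)^\top,\qquad \psi=\tfrac1h(1,2,\dots,h)^\top .$$

### 2.2 The outliers

**Definition 2.** Let $\Omega_+,\Omega_-$ be random sets of pixels. Assume that the pairs $(1\{z\in\Omega_+\},1\{z\in\Omega_-\})$ are independent over $z$, and that $\mathbb P(z\in\Omega_\pm)\le\rho<1/2$. A matrix $Y_0$ is *admissible* if it is positive only on $\Omega_+$ and negative only on $\Omega_-$.

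With $\Omega_+=\Omega_-$, an adversary chooses signs and magnitudes after seeing the support. Disjoint sets cover random signs at any density $2\rho<1$.

Our negative results use *independent outliers*. This means that the entries of $Y_0$ are independent, each positive with probability $\rho$ and negative with probability at most $\rho$.

## 3 Main theoretical results

### 3.1 Technical preparations

Fix $X_0\ne0$ with compact singular value decomposition $U\Sigma V^\top$. Let
$$\mathcal P_TM=UU^\top M+MVV^\top-UU^\top MVV^\top,\qquad \mathcal P_{T^\perp}M=M-\mathcal P_TM,$$
and define
$$\ell=\max_i\max\{(UU^\top)_{ii},(VV^\top)_{ii}\},\qquad \gamma=\|UV^\top\|_\infty,\qquad \gamma_0=\frac{\|X_0\|_*}{\|X_0\|_1}.$$
In the usual notation, $\ell=\mu r/n$. Since $\|X_0\|_*=\langle UV^\top,X_0\rangle$, we have $\gamma_0\le\gamma$. We call $X_0$ *flat* if $\gamma_0=\gamma$.

The critical basis image is
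$$w=\psi\phi^\top,\ \ \nu=2\ \ \text{(standard)},\qquad w=\phi\phi^\top,\ \ \nu=4\ \ \text{(periodic)}.$$
Let $\kappa$ be the least $k$ such that the $k$ largest entries of $w$ sum to **strictly more** than $\|w\|_1/2$. For example, with $h=2$ the standard $w$ is proportional to $4,2,2,2,1,1$. Two entries reach exactly half the total, so $\kappa=3$.

| $h$ | 2 (single) | 4 (double) | 8 (triple) |
|---|---|---|---|
| $\kappa$, standard | 3 | 8 | 28 |
| $\kappa$, periodic | 4 | 13 | 53 |

Finally, for $0<\rho<1/2$ let
$$\Lambda(t)=\log\{\rho e^t+(1-\rho)e^{-t}\},\qquad \Gamma(t)=\int_0^1\!\!\int_0^1\Lambda(txy)\,dx\,dy,\qquad I(\rho)=-\min_{t\ge0}\Gamma(t).$$
The function $\Gamma$ is strictly convex, with $\Gamma(0)=0$, $\Gamma'(0)<0$ and $\Gamma(\infty)=\infty$. Hence $I(\rho)>0$, and the minimum is attained at a unique $t_*>0$.

### 3.2 Main results

**Theorem 3 (Fixed step).** *For each $h\ge2$ there are $c,C>0$, depending only on $h$, such that the following hold.*

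*(i) Suppose that $\rho\le c$, $\ell\le c/\log n$ and*
$$C\gamma\le\lambda\le\frac{c}{\sqrt{n\rho^\kappa+\log n}}.$$
*Then, with probability at least $1-n^{-10}$, (1) is exact for every admissible $Y_0$.*

*(ii) For independent outliers, with probability at least $1-e^{-n\rho^\kappa/32}$, (1) fails for every $X_0$ and every $\lambda\ge C/\sqrt{n\rho^\kappa}$.*

**Theorem 4 (Fixed rate).** *Fix $0<\rho<1/2$ and $0<\epsilon<I(\rho)$, and put $q_\pm=\exp\{-(\nu I(\rho)\mp\epsilon)h^2\}$. There are $c,C,h_0>0$, depending only on $\rho$ and $\epsilon$, such that the following hold for $h\ge h_0$.*

*(i) Suppose that $\ell\le c\min\{1,h^2/\log n\}$ and*
$$C\gamma\le\lambda\le\frac{c}{\sqrt{nq_++\log n}}.$$
*Then, with probability at least $1-n^{-10}$, (1) is exact for every admissible $Y_0$.*

*(ii) For independent outliers, with probability at least $1-e^{-nq_-/32}$, (1) fails for every $X_0$ and every $\lambda\ge C/\sqrt{nq_-}$.*

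The next statement shows that the lower end of the range of $\lambda$ is also sharp for flat matrices. It also gives the comparison with RPCA, by which we mean minimizing $\|M\|_*+\lambda'\|Z-M\|_1$ over $M\in\mathbb R^{N\times N}$.

**Proposition 5.** *(i) Problem (1) fails whenever $\lambda<\frac49\gamma_0$.*

*(ii) Suppose that the outliers are independent and $\gamma_0>4h^2/\sqrt{N\rho}$. With probability at least $1-e^{-N\rho/8}$, the matrix $PX_0P^\top$ is not an RPCA solution for any $\lambda'$.*

Feng and Wang's experiments use the classical penalty ratio, which corresponds to $\lambda/h^2=N^{-1/2}$. By part (i), this choice cannot reach the range of $\gamma$ in Theorem 3. The gain requires a larger penalty on the outliers, and the upper end of our range provides one that does not depend on $X_0$.

**Corollary 6 (Phase diagram).** *Fix $0<\rho<1/2$, take independent outliers, and let $n\to\infty$ with $h^2/\log n\to\theta\in(0,\infty)$. The following hold with probability tending to one.*

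*(i) Let $X_0$ be flat, with $\ell\to0$ and $\gamma=n^{-g+o(1)}$ for some $g>0$. Then (1) is exact for a suitable $\lambda$ if*
$$2g+\nu\theta I(\rho)>1,$$
*and it fails for every $\lambda$ if $2g+\nu\theta I(\rho)<1$. RPCA fails for every penalty if $2g<1$, whatever $\theta$ is.*

*(ii) Let $P$ be standard. If $2\theta I(\rho)>1$, then (1) with a large constant $\lambda$ is exact simultaneously for all $X_0$, of any rank. If $2\theta I(\rho)<1$, then it fails for every $\lambda$ when $X_0$ is the identity.*

Thus about $\frac12\log_2\log n$ rounds of interpolation remove both incoherence assumptions. This does not conflict with the hardness result of Chen (2015), whose instances are not smooth.

### 3.3 Outline of proof

The proofs have two ingredients. The first is deterministic. For nonzero arrays $f$ and $f'$, rescale them to have equal $\ell_1$ norms. Write $f\preceq f'$ if then
$$\sum\Phi(|f|)\le\sum\Phi(|f'|)\quad\text{for every convex $\Phi$ on $[0,\infty)$ with }\Phi(0)=0.$$

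**Theorem 7 (Majorization).** *Let $P$ be standard, and let $x$ and $H$ be nonzero.*

*(i) $Px\preceq\psi$. If $x_1=x_n=0$, then $Px\preceq\phi$.*

*(ii) $\mathcal AH\preceq\psi\psi^\top$. If the first and last rows of $H$ vanish, or its first and last columns vanish, then $\mathcal AH\preceq\psi\phi^\top$. If all four vanish, then $\mathcal AH\preceq\phi\phi^\top$.*

By a cyclic shift, the last assertion also applies to periodic $P$ when $H$ is supported in a square of side at most $n-2$.

An $\ell_1$ fit ignores any set that carries less than half the mass of every function in the model. This principle goes back to Logan; see Donoho and Logan (1992) and Benyamini et al. (2012). Theorem 7 says that the basis functions are the worst case for it. It plays the role that the theorem of Nicola and Tilli (2022) plays for time-frequency concentration.

We use Theorem 7 to show that the $\ell_1$ term in (1) corrects the outliers locally, except near a set of nodes of density about $q$. The second ingredient says that the nuclear norm absorbs this remaining set.

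Call a random set of nodes *$d$-local with density $q$* if each node belongs to it with probability at most $q$, and membership is independent over any family of nodes whose indices are at mutual distance at least $d$.

**Theorem 8 (Absorption).** *For every integer $d\ge1$ and every $\eta>0$ there is $c>0$ with the following property. Let $B$ be $d$-local with density $q\le c$, and let $B_0$ be a fixed set of at most $d$ nodes. Assume $\gamma\le c\lambda$, $\lambda\sqrt{nq+\log n}\le c$, and one of the following:*

*(a) $O$ is the set of all nodes, and $\ell\le c\min\{1,\log(1/q)/\log n\}$;*

*(b) the complement of $O$ is $d$-local with density $1/4$ and independent of $B$, and $\ell\le c/\log n$.*

*Then, with probability at least $1-n^{-10}$, every $H$ satisfies*
$$|\langle UV^\top,H\rangle|+\lambda\|H_{B\cup B_0}\|_1+\frac\lambda n\|H\|_1\le\eta\,\mathcal N(H), \tag{2}$$
*where $\mathcal N(H)=\lambda\|H_O\|_1+\|\mathcal P_{T^\perp}H\|_*$.*

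Case (b) handles ties. A group of $\kappa-1$ outliers can carry exactly half the mass of a basis image, as happens for single interpolation. The affected node then behaves as a missing entry rather than a corrupted one. This is why the exponent for $J_N$ is 3 and not 2.

## 4 The block image analysis

Let $X_0$ be block diagonal with $r$ blocks of ones, each of side $n/r$. It has rank $r$ and is flat, with $\ell=\gamma=\gamma_0=r/n$.

Suppose that $\rho$ is small and $n\rho^\kappa\ge\log^2n$. Theorem 3 and Proposition 5 then give the order of the largest rank recovered with high probability by the best tuning.

| Method | Largest rank |
|---|---|
| RPCA on either image | $O(\sqrt n\,\rho^{-1/2})$ |
| PRPCA, single interpolation | $\Theta(\sqrt n\,\rho^{-3/2})$ |
| PRPCA, double interpolation | $\Theta(\sqrt n\,\rho^{-4})$ |

For example, at $\rho=n^{-1/4}$ single interpolation reaches rank of order $n^{7/8}$, while RPCA cannot exceed order $n^{5/8}$.

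For the standard matrices, the obstruction comes from the half hats in the last row and column. The periodic single interpolation matrix differs from $J_N$ in only two entries, and its threshold is $\Theta(\sqrt n\,\rho^{-2})$.

## 5 Conclusions and future work

Interpolation reduces the outlier rate faced by the core matrix. We found the exact exponent of this reduction for a fixed step, and its exact exponential rate for a large step.

Our results concern a correctly specified model without dense noise, and the constants $c,C$ are not optimized. The lower bounds apply to the convex programs and not to all algorithms. It remains open what the best polynomial-time exponent is. It is also open whether Theorem 7 has an analogue for the data-dependent weights of Feng and Wang (2022), or for splines of higher degree.

## Appendix A.

We prove Theorems 7 and 8 first. The positive parts of Theorems 3 and 4 come next, then the negative parts, Proposition 5 and Corollary 6. Since $\ell\ge1/n$, any hypothesis $\ell\le c$ allows us to assume that $n$ is large.

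A *cell* consists of the pixels $hj,\dots,h(j+1)$ between two consecutive nodes. In a sum $\sum'$ over a cell, the two end pixels have weight $1/2$. If $Px$ has end values $\alpha,\beta$ on a cell, its *mass* there is
$$\mu=\sum\nolimits'_{0\le s\le h}|(1-s/h)\alpha+(s/h)\beta|.$$
It satisfies
$$\mu\ge\tfrac h2\big||\alpha|-|\beta|\big|+\min(|\alpha|,|\beta|). \tag{3}$$
To see this, take $|\alpha|\ge|\beta|$, apply the reverse triangle inequality for $s<h$, and keep the term $s=h$ as it is.

By convexity, we also have $\mu\ge h\int_0^1|(1-t)\alpha+t\beta|\,dt\ge\frac h4(|\alpha|+|\beta|)$. The column sums of $P$ are at most $3h/2$. Therefore
$$\tfrac1{16}h^2\|H\|_1\le\|\mathcal AH\|_1\le\tfrac94h^2\|H\|_1. \tag{4}$$

Let $G$ be the piecewise linear function that agrees with $x_+^2$ at the integers.

**Lemma 9.** *Let $a\ge b\ge0$ be integers with $a+b=h$. Put $S=a^2+b^2$ and $D=S+ab$. For $\tau\ge0$ and $u=h-\tau h^2/D$,*
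$$h^2\{G(a-\tau)+G(b-\tau)\}\le S\,G(u).$$

**Proof.** The cases $b=0$ and $\tau\ge a$ are immediate, so assume $b\ge1$ and $\tau<a$. We use two families of lower bounds. For real $s\ge0$, we have $G(x)\ge x_+^2\ge sx-s^2/4$. For odd $s\ge1$,
$$G(x)\ge\pi_s(x):=sx-(s^2-1)/4,$$
with equality on $[(s-1)/2,(s+1)/2]$. In both cases below we write $s'=sD/S$.

*Case 1: $b\le\tau<a$.* The left side equals $h^2\pi_s(a-\tau)$ for an odd $s<2a$. Note that
$$Ss'u-h^2s(a-\tau)=shb^2,\qquad D^2-Sh^2=a^2b^2.$$
If $2sb^2\ge h$, use $G(u)\ge s'u-s'^2/4$. The right side minus the left side is then at least
$$shb^2-\frac{s^2a^2b^2}{4S}-\frac{h^2}4.$$
This is nonnegative because each subtracted term is at most $shb^2/2$.

If $2sb^2<h$, then $\Delta:=s'-s=sab/S<h/(2ab)\le1$. Averaging $\pi_s$ and $\pi_{s+2}$ with weights $1-\Delta/2$ and $\Delta/2$ gives
$$G(u)\ge s'u-(s^2-1)/4-\Delta(s+1)/2.$$
Since $h^2-S=2ab$, the difference of the two sides is at least $shb^2-ab(s+1)/2\ge0$.

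*Case 2: $0\le\tau<b$.* Put $t=2\lfloor\tau\rfloor+1\le2b-1$, $s=2(h-t)$ and $y=ab/S\le1/2$. Using $\pi_{2a-t}$ and $\pi_{2b-t}$, the left side equals
$$h^2\{S-(t^2-1)/2-s\tau\}.$$
The identity
$$2ab(h-1)-(2b-1)S=2b^2(a-b)+(a-b)^2$$
shows that $t\le2y(h-1)$.

If $t=1$, this reads $(2h-1)S\le(2h-2)D$, and the claim follows from $G(u)\ge\pi_{2h-1}(u)$.

If $t\ge3$, the lower bound with slope $\min(s',2h)$ gives
$$SG(u)\ge Sh^2-S(h-s'/2)_+^2-h^2s\tau.$$
Here $h-s'/2=t-(h-t)y\le t/2+y(t-1)$. By Cauchy–Schwarz and $1/2+y=h^2/(2S)$,
$$(h-s'/2)_+^2\le\Big(\frac12+y\Big)\Big(\frac{t^2}2+y(t-1)^2\Big)\le\frac{h^2}{2S}(t^2-1).$$
This proves the claim. ∎

**Proof of Theorem 7.** (i) On a finite set of points, a convex $\Phi$ with $\Phi(0)=0$ is a linear function plus a nonnegative combination of functions $(t-\tau)_+$. So it suffices to take $\Phi(t)=(t-\tau)_+$ with $\tau\ge0$. Define
$$R(m)=\frac2{mh}\sum\nolimits'_{0\le s\le h}\Phi(ms/h)=h^{-2}G(h-\tau h/m),$$
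which is nondecreasing in $m>0$.

The map $f\mapsto\sum\Phi(|f|)$ is convex. We may therefore assume that $f=Px$ is a vertex of the $\ell_1$ ball in the relevant subspace.

We claim that if $x_jx_{j+1}\ne0$, then $f$ vanishes at some pixel of the cell between these nodes. Otherwise, $f'=P(x_1,\dots,x_j,0,\dots,0)^\top$ vanishes wherever $f$ does and is not a multiple of $f$. Subtract a multiple of $f$ so that $\sum\operatorname{sgn}(f)f'=0$. Then $\|f\pm tf'\|_1=\|f\|_1$ for small $t$, which is impossible at a vertex.

It follows that on each nonzero cell, up to reversal,
$$|f|=\sigma\cdot(a,a-1,\dots,0,\dots,b),\qquad \sigma>0,\quad a\ge b\ge0,\quad a+b=h.$$
The mass of this cell is $\mu=\sigma S/2$. Since $\sum'_{0\le s\le a}(s-\tau)_+=G(a-\tau)/2$, Lemma 9 applied with $\tau/\sigma$ gives
$$\sum\nolimits'_{\rm cell}\Phi(|f|)\le\mu\,R(\sigma D/h). \tag{5}$$

Suppose first that $x_1=x_n=0$, and normalize $\|f\|_1=\|\phi\|_1=h$. Summing (3) on both sides of a given cell yields
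$$h\ge\sigma S/2+\tfrac h2\sigma(a+b)=\sigma D.$$
So the argument of $R$ in (5) is at most 1 for every cell. Summing over cells gives $\sum\Phi(|f|)\le hR(1)=\sum\Phi(\phi)$.

For general $x$, normalize $\|f\|_1=\|\psi\|_1=(h+1)/2$. Besides the cells, there is an initial constant piece of weight $h-1/2$ and value $x_1$, and a final half pixel of value $x_n$. By (3), the mass to the left of node $j$ is at least $h|x_j|/2$. The mass to its right is at least $|x_j|/2$. Hence every cell satisfies
$$h+1\ge\sigma(S+hb+a)=\sigma(D+b^2+a)\ge\sigma D(1+1/h),$$
where we used $D/h=a+b^2/h$. So again $\sigma D/h\le1$.

For the constant piece, we have
$$\|f\|_1\ge h|x_1|+|f_{h+1}|+|f_{2h}|\ge(h+\tfrac12)|x_1|.$$
Thus $|x_1|\le\frac{h+1}{2h+1}\le\bar y:=\frac h{2h-1}$. Jensen's inequality gives $R(1)\ge\Phi(\bar y)/\bar y$, and so $\Phi(|x_1|)\le|x_1|R(1)$.

For the final half pixel, the two mass bounds at node $n$ give $y:=|x_n|\le1$. Since $\Phi(y)\le y\Phi(1)$ and $R(1)\le\Phi(1)$,
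$$\sum\Phi(|f|)\le\frac{h+1-y}2R(1)+\frac y2\Phi(1)\le\frac h2R(1)+\frac12\Phi(1)=\sum\Phi(\psi).$$

(ii) Let $M$ be a matrix whose nonzero columns are all $\preceq\omega$ and whose nonzero rows are all $\preceq\omega'$, where $\omega,\omega'\ge0$. Normalize $M,\omega,\omega'$ to have mass one. Put $m_j=\sum_i|M_{ij}|$ and $\Psi(t)=\sum_i\Phi(t\omega_i)$. The function $\Psi$ is convex, and $m$ is a convex combination of the normalized rows of $|M|$. Hence
$$\sum\Phi(|M|)\le\sum_j\Psi(m_j)\le\sum_j\Psi(\omega'_j)=\sum\Phi(\omega\omega'^\top).$$
Apply this to $M=\mathcal AH$, using part (i) for its rows and columns. ∎

We now prepare for Theorem 8. Let $\xi$ be a matrix of independent fair signs. For every $A>0$ there is $C_A$ such that, for each fixed $W\in\mathbb R^{n\times n}$,
$$\|\xi\circ W\|\le C_A\big(\|W\|_{\infty,2}+\|W\|_\infty\sqrt{\log n}\big) \tag{6}$$
with probability at least $1-n^{-A}$. This combines the expectation bound of Bandeira and van Handel (2016) with concentration for convex Lipschitz functions. For the latter, and for the Hoeffding, Bennett and Chernoff inequalities, see Boucheron et al. (2013).

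The coefficients $c_{vv'}=\langle e_v,\mathcal P_Te_{v'}\rangle$ satisfy
$$|c_{vv'}|\le2\ell,\qquad \sum_{v'}c_{vv'}^2=c_{vv}\le2\ell. \tag{7}$$
We split the nodes into at most $4d^2$ *classes*, so that indices within a class are at mutual distance at least $d$.

The next lemma is a standard use of symmetrization and contraction. A process of the same kind, restricted to the range of $\mathcal P_T$, was bounded through chaining by Gong et al. (2026).

**Lemma 10.** *Let $\mathcal M$ be a norm on matrices, with dual norm $\mathcal M^*$. Let $\beta$ have independent bounded nonnegative entries, independent of $\xi$. If $\mathcal M^*(\xi\circ\beta)\le Kt$ always holds, then*
$$\mathbb P\Big(\sup_{\mathcal M(H)\le1}\langle\beta-\mathbb E\beta,|H|\rangle>8t\Big)\le K\,\mathbb P\big(\mathcal M^*(\xi\circ\beta)>t\big).$$

**Proof.** Call the supremum $\Xi$, and let $\Psi(x)=(x-4t)_+$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
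$$\mathbb E\Psi(\Xi)\le\mathbb E\Psi\Big(2\sup_{\mathcal M(H)\le1}|\langle\xi\circ\beta,|H|\rangle|\Big)\le\mathbb E\Psi\big(4\mathcal M^*(\xi\circ\beta)\big).$$
The last term is at most $4Kt\,\mathbb P(\mathcal M^*(\xi\circ\beta)>t)$. Markov's inequality finishes the proof. ∎

The following lemma is a weighted matrix completion estimate. The use of $\|\cdot\|_{\infty,2}$ follows Chen (2015). Optimal results for ordinary completion are known (Yan et al., 2026), but we need general weights and dependent missing entries.

**Lemma 11.** *Let the complement of $O$ be $d$-local with density $1/4$, and let $\ell\le c_d/\log n$. For each fixed $W\ge0$, with probability at least $1-n^{-20}$, every $H$ satisfies*
$$\langle W,|H|\rangle\le C_d\Big\{\|W\|_\infty\|H_O\|_1+\big(\|W\|_{\infty,2}+\|W\|_\infty\sqrt{\log n}\big)\|\mathcal P_{T^\perp}H\|_*\Big\}.$$

**Proof.** Assume $W\neq0$. Let $\mathcal K$ be the operator with kernel $c_{vv'}^2$. Put $\Pi=(UU^\top)^{\circ2}$ and $\Pi'=(VV^\top)^{\circ2}$. These matrices are symmetric and nonnegative, with row sums at most $\ell$. For $M\ge0$ we have, entrywise,
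$$\mathcal KM\le3(\Pi M+M\Pi'+\Pi M\Pi').$$
So $\mathcal K$ multiplies the largest entry, the largest row sum and the largest column sum each by at most $9\ell$.

Add $\|W\|_\infty/n$ to every entry of $W$ to obtain $W_1$, and define $\bar W\ge W_1$ by
$$\bar W^{\circ2}=\sum_{j\ge0}(18\ell)^{-j}\mathcal K^j(W_1^{\circ2}).$$
Then
$$\|\bar W\|_\infty\le3\|W\|_\infty,\qquad \|\bar W\|_{\infty,2}\le3\|W\|_{\infty,2},\qquad \mathcal K\bar W^{\circ2}\le18\ell\,\bar W^{\circ2}.$$

Let $t=1/(128d^2)$ and $b=C(\|W\|_{\infty,2}+\|W\|_\infty\sqrt{\log n})$, with $C$ large in terms of $d$. Consider the norm
$$\mathcal M(H)=\langle\bar W,|H|\rangle+b\|\mathcal P_{T^\perp}H\|_*.$$
Since $\langle M,H\rangle=\langle\mathcal P_TM,H\rangle+\langle M,\mathcal P_{T^\perp}H\rangle$,
$$\mathcal M^*(M)\le\max\Big\{\max_v|(\mathcal P_TM)_v|/\bar W_v,\ \|M\|/b\Big\}.$$

Fix a class $\mathcal C$, and put $\beta=\bar W_{\mathcal C\setminus O}$ and $M=\xi\circ\beta$. Given $O$, Hoeffding's inequality gives
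$$\mathbb P\big(|(\mathcal P_TM)_v|>t\bar W_v\big)\le2e^{-t^2/(36\ell)}.$$
Together with (6), this shows $\mathbb P(\mathcal M^*(M)>t)\le n^{-30}$. Moreover, $\|M\|_F\le3n\|W\|_\infty$, so $\mathcal M^*(M)\le3n^2$ always holds.

Apply Lemma 10 and sum over the classes. With probability at least $1-n^{-20}$, every $H$ satisfies
$$\langle\bar W,|H_{O^c}|\rangle\le\tfrac14\langle\bar W,|H|\rangle+\tfrac14\mathcal M(H).$$
Rearranging gives $\langle\bar W,|H|\rangle\le2\langle\bar W,|H_O|\rangle+\frac b2\|\mathcal P_{T^\perp}H\|_*$, which implies the claim. ∎

**Proof of Theorem 8.** For each fixed $W\ge0$, with probability at least $1-n^{-20}$ over $O$,
$$\langle W,|H|\rangle\le C_0\big(\|W\|_\infty/\lambda+\|W\|_{\infty,2}\big)\mathcal N(H)\quad\text{for all }H. \tag{8}$$
This is trivial in case (a). In case (b) it follows from Lemma 11 and $\lambda\sqrt{\log n}\le1$.

For a fixed $M$, take $W=|\mathcal P_TM|$ and note that $\|\mathcal P_TM\|_{\infty,2}\le2\|M\|$. With the same probability,
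$$|\langle M,H\rangle|\le C_1\big(\|\mathcal P_TM\|_\infty/\lambda+\|M\|\big)\mathcal N(H)\quad\text{for all }H. \tag{9}$$
The constants $C_0,C_1$ depend only on $d$.

We first apply these bounds to three deterministic choices.

- With $W=|UV^\top|$, (8) gives $|\langle UV^\top,H\rangle|\le C_0(c+\sqrt\ell)\mathcal N(H)$.
- With $M=\lambda e_v$ for $v\in B_0$, (9) gives $\lambda\|H_{B_0}\|_1\le dC_1(2\ell+\lambda)\mathcal N(H)$.
- With all entries of $W$ equal to $\lambda$, (8) gives $\lambda\|H\|_1\le C_0(1+\lambda\sqrt n)\mathcal N(H)$.

Let $\mathcal E$ be the event on which the last bound holds. On $\mathcal E$, $\mathcal N$ is a norm, and $(q+1/n)\lambda\|H\|_1\le4C_0c\,\mathcal N(H)$.

It remains to treat $B$. Put $u=\eta/(128d^2C_1)$. Fix a class $\mathcal C$ and let $M=\lambda\xi_{B\cap\mathcal C}$. By (7) and Bennett's inequality, for small $c$,
$$\mathbb P\big(|(\mathcal P_TM)_v|>u\lambda\big)\le2(eq/u)^{u/(2\ell)}\le2q^{u/(4\ell)}\le2n^{-u/(4c)}.$$
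By Chernoff's inequality, every row and column contains $O(nq+\log n)$ points of $B\cap\mathcal C$, except with probability $n^{-30}$. Then (6) gives $\|M\|\le u$, except with a further probability $n^{-30}$.

The matrix $M$ is independent of $O$, so (9) implies
$$\mathbb P\big(\mathcal E\cap\{\mathcal N^*(M)>2C_1u\}\big)\le2n^{-20}.$$
On $\mathcal E$ we always have $\mathcal N^*(M)\le C_0(1+\sqrt n)$. Apply Lemma 10 conditionally on $O$, with $t=2C_1u$ and $K=n$, and then average over $O$. Summing over the classes gives
$$\lambda\|H_B\|_1\le q\lambda\|H\|_1+\tfrac\eta2\mathcal N(H)\quad\text{for all }H,$$
except with probability $O_d(n^{-19})$. For small $c$, all the other terms add up to at most $\frac\eta2\mathcal N(H)$. ∎

Both positive results start from the same inequality. Let $\chi_z(t)=-|t|$ if $t>0$ and $z\in\Omega_+$, or if $t<0$ and $z\in\Omega_-$. Otherwise let $\chi_z(t)=|t|$. Define
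$$F(H)=h^{-2}\sum_z\chi_z\big((\mathcal AH)_z\big).$$
For admissible $Y_0$ we have $|(Y_0)_z-t|-|(Y_0)_z|\ge\chi_z(t)$. By the subgradient inequality for the nuclear norm, moving from $X_0$ to $X_0+H$ increases the objective of (1) by at least
$$\langle UV^\top,H\rangle+\|\mathcal P_{T^\perp}H\|_*+\lambda F(H). \tag{10}$$

For a set $E$ of pixels, let $E^+$ consist of the pixels within distance $3h^2$ of its bounding rectangle. The next lemma localizes Theorem 7 with no loss in the constant, as the ties require.

**Lemma 12.** *Let $|E|<\kappa$. In the standard case, assume that $E^+$ contains no corner of the image. In the periodic case, assume that its sides are at most $N/2$. Then every $H$ satisfies*
$$2\|(\mathcal AH)_E\|_1\le\|(\mathcal AH)_{E^+}\|_1.$$

**Proof.** In one dimension, consider the $h$ cells that follow node $j$ in either direction. Let $m$ be the least value of $|x|$ at their nodes. By (3), their total mass is at least
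$$\tfrac h2(|x_j|-m)+hm\ge\tfrac h2|x_j|.$$
The right side is exactly the mass beyond node $j$ once all later coefficients are set to zero.

Call an interval $J$ of nodes *regular* if each of its ends is on the boundary or at least $h$ nodes from it. Let $\widetilde J$ be the set of pixels within distance $h^2$ of $J$. For regular $J$, the preceding bound shows that
$$\|P(x_J)\|_1\le\|(Px)_{\widetilde J}\|_1.$$
In the periodic case, the same holds whenever $\widetilde J$ does not wrap around the cycle.

Take the smallest rectangle of nodes that determines $\mathcal AH$ on $E$. Extend it to the boundary where necessary, to obtain $J\times J'$ with regular sides. Then $\widetilde J\times\widetilde J'\subseteq E^+$. Put $H'=H_{J\times J'}$. Applying the last display to columns and then to rows gives
$$\|\mathcal AH'\|_1\le\|(\mathcal AH)_{E^+}\|_1.$$

In the standard case, one of $J,J'$ avoids both $1$ and $n$, because $E^+$ contains no corner. So in either case Theorem 7 gives $\mathcal AH'\preceq w$, unless $H'=0$. The sum of the $k$ largest entries of $|f|$ equals $\min_{\tau\ge0}\{k\tau+\sum(|f|-\tau)_+\}$. By the definition of $\kappa$, the set $E$ therefore carries at most half the mass of $\mathcal AH'$. Since $\mathcal AH'=\mathcal AH$ on $E$, the lemma follows. ∎

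**Proof of Theorem 3(i).** Put $\Omega=\Omega_+\cup\Omega_-$ and $L=12\kappa h^2$. Let $\Omega^*$ be the union of all $\kappa$-element subsets of $\Omega$ with diameter at most $L$, and let $\Omega'=\Omega\setminus\Omega^*$.

*Step 1: grouping.* We use the rectangle merging procedure from bootstrap percolation (Aizenman and Lebowitz, 1988). Start with the pixels of $\Omega'$ as singleton groups. In the standard case, omit those within distance $L$ of a corner. Merge two groups $E_1,E_2$ whenever $E_1^+\cap E_2^+\ne\emptyset$.

By induction, a group of $j$ pixels has diameter at most $6h^2(j-1)$. Note that $\kappa\ge2$. The first group to reach size $\kappa$ would have fewer than $2\kappa$ pixels, and hence diameter at most $L$. This contradicts the definition of $\Omega'$.

So every final group $E$ has fewer than $\kappa$ pixels, and the sets $E^+$ are disjoint. Each $E^+$ lies within distance $L$ of any pixel of $E$, so Lemma 12 applies to it.

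*Step 2: a lower bound for $F$.* Let $B$ be the set of nodes located within distance $h$ of $\Omega^*$. Let $B_0$ be the set of nodes within distance $L+h$ of a corner, taken to be empty in the periodic case. For a pixel set $S$, let $O(S)$ be the set of nodes at distance more than $L$ from $S$.

We have $h^2F(H)\ge\|\mathcal AH\|_1-2\|(\mathcal AH)_\Omega\|_1$. Apply Lemma 12 to each group, and bound the remaining outliers by (4). The nodes of $O(\Omega')$ lie outside every $E^+$, and $(\mathcal AH)_{hv}=H_v$. Hence
$$F(H)\ge h^{-2}\|H_{O(\Omega')}\|_1-\tfrac92\|H_{B\cup B_0}\|_1. \tag{11}$$

*Step 3: decoupling.* For some $d=d(h)$, we have $|B_0|\le d$, and $B$ is $d$-local with density $C_h\rho^\kappa$. Let $\widetilde\Omega$ be an independent copy of $\Omega$. The complement of $O(\widetilde\Omega)$ is $d$-local with density $2\rho(2L+1)^2\le1/4$. By Theorem 8(b), inequality (2) holds with $O=O(\widetilde\Omega)$ and $\eta=1/(9h^2)$, with probability at least $1-n^{-10}$.

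Now condition on $\Omega^*=S^*$, which fixes $B$. This event says that $S^*\subseteq\Omega$, and that no pixel outside $S^*$ belongs to a $\kappa$-element subset of $\Omega$ with diameter at most $L$. So the conditional law of $\Omega'$ is a product measure on the complement of $S^*$, conditioned on a decreasing event.

The failure of (2) with $O=O(S)$ is an increasing event in $S$. Under a product measure, an increasing event and a decreasing event are negatively correlated (Harris, 1960). The conditional failure probability with $O(\Omega')$ is therefore at most that with $O(\widetilde\Omega\setminus S^*)$, which is at most that with $O(\widetilde\Omega)$. Averaging over $S^*$ shows that (2) holds with $O=O(\Omega')$, with probability at least $1-n^{-10}$.

On this event, (11) shows that (10) is at least $\mathcal N(H)/(2h^2)$. By (2), this is positive for every $H\ne0$. ∎

**Proof of Theorem 4(i).** Choose $0<\delta<1/2$ with $64\delta t_*<\epsilon/4$, and put $L=\lceil28/\delta\rceil$. A *box* $Q$ is a translate of an $L\times L$ square of nodes, intersected with the grid in the standard case. We index boxes by their translations, so each node lies in exactly $L^2$ boxes. Call $Q$ *bad* if some $H$ supported in $Q$ has $F(H)<\delta\|H\|_1$.

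*Step 1: the probability of a bad box.* By Theorem 7, every nonzero $H$ supported in $Q$ has $\mathcal AH\preceq w_Q$. Here $w_Q$ is $\phi\phi^\top$, $\psi\phi^\top$ or $\psi\psi^\top$, according as $Q$ is interior, meets an edge but no corner, or contains a corner. Put $\nu_Q=4,2,1$ respectively. All periodic boxes count as interior.

By (4), $F$ is $9/4$-Lipschitz in the $\ell_1$ norm. The unit $\ell_1$ sphere on $Q$ has a $\delta$-net of size at most $(3/\delta)^{L^2}$. If $Q$ is bad, some point $H$ of this net has $F(H)\le4\delta$.

Fix a net point $H$, and let $f=|\mathcal AH|\cdot\|w_Q\|_1/\|\mathcal AH\|_1$. Since $\|w_Q\|_1\le h^2$, (4) shows that $F(H)\le4\delta$ implies
$$\sum_z\varepsilon_zf_z\le64\delta h^2.$$
Here the $\varepsilon_z$ are independent signs, each negative with probability at most $\rho$. The function $\Lambda$ is convex with $\Lambda(0)=0$. By Chernoff's bound and majorization, this event has probability at most
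$$\exp\Big\{64\delta t_*h^2+\sum\Lambda(t_*f)\Big\}\le\exp\Big\{64\delta t_*h^2+\sum\Lambda(t_*w_Q)\Big\}.$$
As $h\to\infty$, the Riemann sum $h^{-2}\sum\Lambda(t_*w_Q)$ tends to $-\nu_QI(\rho)$. So for $h\ge h_0$,
$$\mathbb P(Q\text{ is bad})\le L^{-2}\exp\{-(\nu_QI(\rho)-\epsilon)h^2\}. \tag{12}$$

*Step 2: averaging over boxes.* A pixel $z$ depends only on nodes in a $2\times2$ square. Between $(L-1)^2$ and $L^2$ boxes contain all these nodes, and at most $4L$ other boxes contain some of them. Therefore
$$\Big|\chi_z\big((\mathcal AH)_z\big)-L^{-2}\sum_Q\chi_z\big((\mathcal AH_Q)_z\big)\Big|\le\frac6L(\mathcal A|H|)_z.$$
Summing over $z$ gives $F(H)\ge L^{-2}\sum_QF(H_Q)-\frac{14}L\|H\|_1$. Every box satisfies $F(H_Q)\ge-\frac94\|H_Q\|_1$. Writing $B'$ for the union of the bad boxes, we obtain
$$F(H)\ge\tfrac\delta2\|H\|_1-3\|H_{B'}\|_1. \tag{13}$$

*Step 3: absorption.* Let $B_0$ be the union of the boxes that contain a corner, and let $B$ be the union of the other bad boxes. With $d=4L^2$, we have $|B_0|\le d$, and by (12) the set $B$ is $d$-local with density $q_+$. Also $\log(1/q_+)\ge I(\rho)h^2$.

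For small $c$ and large $C,h_0$, Theorem 8(a) applies with $\eta=\delta/12$. By (13), the quantity (10) is then at least $\frac\delta4\mathcal N(H)$, which is positive for $H\ne0$. ∎

**Proof of Theorems 3(ii) and 4(ii).** Let $\varepsilon_z=-1$ if $(Y_0)_z>0$, and $\varepsilon_z=1$ otherwise. Consider the nodes $v=(n,j)$ with $j$ even and $j<n$. There are at least $n/4$ of them, and their basis images $\mathcal Ae_v$ are copies of $w$ with disjoint supports. Put
$$S_v=-\sum_z\varepsilon_z(\mathcal Ae_v)_z.$$
We claim that $\mathbb P(S_v\ge\delta h^2)\ge q$ for a constant $\delta>0$, where $q=\rho^\kappa$ in Theorem 3 and $q=q_-$ in Theorem 4.

For Theorem 3, the $\kappa$ heaviest pixels all carry positive outliers with probability $\rho^\kappa$. The definition of $\kappa$ then gives the claim with $\delta=\delta(h)$.

For Theorem 4 we use Cramér's change of measure. Choose $t>t_*$ so close to $t_*$ that $\delta=\nu\Gamma'(t)/2>0$ satisfies
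$$\nu\Gamma(t)-3t\delta>-\nu I(\rho)-\epsilon.$$
Under the law tilted by $e^{tS_v}$, the mean of $S_v$ is $(2\delta+o(1))h^2$ and its variance is at most $h^2$. So for large $h$, the tilted probability of $\delta h^2\le S_v\le3\delta h^2$ is at least $1/2$. Consequently,
$$\mathbb P(S_v\ge\delta h^2)\ge\tfrac12\exp\{(\nu\Gamma(t)-3t\delta+o(1))h^2\}\ge q_-.$$

Let $H$ be the indicator matrix of those nodes $v$ with $S_v\ge\delta h^2$, and let $K$ be their number. By Chernoff's inequality, $K\ge nq/8$ with probability at least $1-e^{-nq/32}$. Since $H$ is supported in one row, $\|H\|_*=\sqrt K$. The directional derivative of the objective at $X_0$ along $H$ is thus at most
$$\sqrt K-\lambda\delta K.$$
This is negative when $\lambda\ge3/(\delta\sqrt{nq})$, whatever $X_0$ is. ∎

**Proof of Proposition 5.** (i) By (4), the directional derivative along $-X_0$ is at most $-\|X_0\|_*+\frac94\lambda\|X_0\|_1$, which is negative.

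(ii) Put $M_0=\mathcal AX_0$. Since $X_0$ is a submatrix of $M_0$, we have $\|M_0\|_*\ge\|X_0\|_*$. So $-M_0$ is a descent direction whenever $\lambda'<4\gamma_0/(9h^2)$.

With the stated probability, the last row of $Y_0$ has at least $N\rho/2$ positive entries. Their indicator matrix is a descent direction whenever $\lambda'>\sqrt{2/(N\rho)}$. By the assumption on $\gamma_0$, these two ranges cover all $\lambda'$. ∎

**Proof of Corollary 6.** (i) Take $\epsilon$ small. If $2g+\nu\theta I(\rho)>1$, then $\gamma\sqrt{nq_++\log n}\to0$, and Theorem 4(i) applies.

If the inequality is reversed, then $nq_-\to\infty$ and $\gamma_0\sqrt{nq_-}\to\infty$. Theorem 4(ii) and Proposition 5(i) then cover every $\lambda$. The statement about RPCA follows from Proposition 5(ii).

(ii) Suppose that $2\theta I(\rho)>1$. By (12), the expected number of bad boxes is
$$O\big(n^2e^{-(4I(\rho)-\epsilon)h^2}+ne^{-(2I(\rho)-\epsilon)h^2}+e^{-(I(\rho)-\epsilon)h^2}\big),$$
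which tends to zero for small $\epsilon$. When no box is bad, (13) shows that for every $X_0$ the objective increases by at least $\frac{\lambda\delta}2\|H\|_1-\|H\|_*$. This is positive for $H\ne0$ and $\lambda>2/\delta$.

If $2\theta I(\rho)<1$, then $nq_-\to\infty$ for small $\epsilon$. The identity matrix has $\gamma_0=1$, so Theorem 4(ii) and Proposition 5(i) again cover every $\lambda$. ∎
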